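# Extrapolation of a space decomposition method: the optimal exponent for strongly monotone problems and loss of the conjugate gradient rate for convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study methods that solve a problem exactly on the subspaces of a decomposition of a Hilbert space and take arbitrary real affine combinations of the results. For linear symmetric positive definite problems, $O(\kappa^{1/2})$ rounds of subspace solves give a fixed error reduction, where $\kappa$ is the condition number of the decomposition. For operators that are strongly monotone with constant $K$ and Lipschitz with constant $L>K$, we prove that the worst-case number of rounds is $\kappa^\theta$ up to logarithmic factors, with $\theta=\pi/(4\arcsin(K/L))$. An additive algorithm with fixed weights attains this bound from every initial guess. The matching lower bound holds for a linear elliptic system on two overlapping half-planes. The square root is also lost for convex minimization, for every $L>K$. In that case we bound the exponent from both sides but do not determine it. The loss already occurs for an explicit convex integral functional of two-component fields on a strip, with ellipticity ratio arbitrarily close to one.

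*Key words and phrases.* Space decomposition, Schwarz method, nonlinear, nonsymmetric, conjugate gradient, lower bound.

## 1. Introduction

This work determines how far a space decomposition method can be accelerated when the problem is nonlinear or nonsymmetric. Tai and Espedal [20] proved rates of convergence for additive and multiplicative algorithms that minimize a convex function over each subspace. They argued that a nonlinear problem should be decomposed before it is linearised, and that the iteration then converges as quickly as for a linear problem. For linear problems, however, a Schwarz method is normally combined with conjugate gradients, which replaces the condition number $\kappa$ by $\kappa^{1/2}$. In §5.2 of [20] the authors remark that this acceleration may be unavailable for nonlinear and nonsymmetric problems.

We confirm their doubt and find what replaces the square root. A method may solve the original problem on any subspace, starting from any point found so far, and may combine the results with any real coefficients. Let $K<L$ be the constants of strong monotonicity and Lipschitz continuity in a Hilbert space. There are three results.

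1. The worst-case number of rounds is $\kappa^{\theta}$, up to logarithms, with $\theta=\pi/(4\arcsin(K/L))$. See Theorems 3.1 and 5.1. Our algorithm converges for every $L/K$, whereas the usual additive and multiplicative algorithms can diverge when $L/K>\sqrt2$.
2. For convex minimization the worst-case exponent exceeds $1/2$ for every $L>K$, and tends to $1$ as $L/K\to\infty$. See Theorem 4.1.
3. For an explicit convex variational system on a strip, as close to the Laplace system as we wish, two subdomains with overlap $\delta$ require at least $c\delta^{-\beta}$ rounds with $\beta>1/2$. See Theorem 5.3. If one first passes to linear symmetric problems and then decomposes, $O(\delta^{-1/2})$ rounds suffice.

The reason for the last two results is that the gradient of a convex function can coincide with a *nonsymmetric* linear operator on the union of two subspaces. In our examples, exact subspace solves return only points of this kind.

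In the literature, the theory of [20] was developed further by Tai and Xu [21] and Park [16]. Nonlinear Schwarz corrections are combined with Newton–Krylov iterations in Cai and Keyes [6], and with Anderson mixing [1] and related methods in [5]. Park [17] adds restarted momentum and demonstrates the gain numerically. The accelerated alternating minimization of [12] also takes gradient steps, so it lies outside our class. For nonsymmetric linear problems, Cai and Widlund [7] treat the nonsymmetric terms as a perturbation controlled by the coarse mesh.

Knyazev and Lashuk [13] show that a preconditioner chosen adversarially at each step can reduce flexible conjugate gradients to steepest descent. Our lower bounds use a fixed problem and hold for all choices of coefficients. Gradient methods with relative errors are analysed in [11], [22].

Several tools are borrowed. Our weights are damped weights of discrete fractional integration [14]. Using a fractional order to keep a fixed phase margin goes back to Bode [4], and phases of nonlinear operators are studied in [8]. The frequency estimate followed by a homotopy is the method of Megretski and Rantzer [15]. Potential theory is the standard tool for polynomial iterations [9]. Sectorial spectra of products of projections appear in [3].

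## 2. Statement of the problem and the algorithms

Let $V$ be a real Hilbert space with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. Consider the equation

$$A(u)=0, \tag{2.1}$$

where, for some $0<K<L$ and all $v,w\in V$,

$$(A(w)-A(v),w-v)\ge K\|w-v\|^2,\qquad \|A(w)-A(v)\|\le L\|w-v\|. \tag{2.2}$$

We identify $V'$ with $V$ for the analysis only, since computing the element $A(v)\in V$ would require a global linear solve. We speak of the *convex case* when $A=F'$. Then (2.2) is assumption (2.6) of [20].

Let $V=V_1+\dots+V_m$ with closed subspaces $V_i$. Assume that every $v\in V$ has a decomposition with

$$v=\sum_i v_i,\quad v_i\in V_i,\qquad \sum_i\|v_i\|^2\le C_1^2\|v\|^2, \tag{2.3}$$

and that

$$\Big\|\sum_i v_i\Big\|^2\le C_2\sum_i\|v_i\|^2,\qquad\forall v_i\in V_i. \tag{2.4}$$

One can always take $C_2=m$. We put $\kappa=C_1^2C_2\ge1$.

For $v\in V$, the correction $d_i(v)\in V_i$ is defined by

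$$(A(v+d_i(v)),v_i)=0,\qquad\forall v_i\in V_i. \tag{2.5}$$

Both (2.1) and (2.5) have unique solutions. In the convex case $v+d_i(v)$ minimizes $F$ over $v+V_i$.

The points available after $n$ *rounds* form an affine space $\mathcal K_n$, defined by

$$\mathcal K_0=\{u^0\},\qquad \mathcal K_{n+1}=\operatorname{aff}\big(\mathcal K_n\cup\{v+d_i(v):v\in\mathcal K_n,\ 1\le i\le m\}\big). \tag{2.6}$$

A round may contain any number of solves, and the coefficients may be chosen with full knowledge of the problem. This covers the additive, multiplicative and hybrid algorithms of [20], with each sequential stage counted as a round. It also covers momentum, Anderson mixing, nonlinear conjugate gradients and finite difference Newton–Krylov methods applied to the corrections, with any line search.

We rewrite (2.2) as a condition on an angle $\psi\in(0,\pi/2)$:

$$\|A(w)-A(v)-\ell(w-v)\|\le\ell\sin\psi\,\|w-v\|,\qquad\forall v,w\in V. \tag{2.7}$$

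Expanding the square shows that (2.2) implies (2.7) with

$$\ell=L^2/K,\qquad\cos\psi=K/L. \tag{2.8}$$

In the convex case, $F-\frac K2\|\cdot\|^2$ is convex with an $(L-K)$-Lipschitz gradient. Cocoercivity of this gradient gives the better values

$$\ell=\frac{L+K}2,\qquad\sin\psi=\frac{L-K}{L+K}. \tag{2.9}$$

We write

$$\varepsilon=\sin\psi,\qquad\mu=\frac{1-\varepsilon}{C_1^2},\qquad\theta=\frac{\pi}{2\pi-4\psi}.$$

With (2.8), $\theta=\pi/(4\arcsin(K/L))$.

**Algorithm 2.1.** (An extrapolated additive method).

*Step 1.* Choose $u^0\in V$ and $0<\alpha<1/\theta$. Set

$$\eta=\frac{\cos(\pi\alpha/4)-\varepsilon}{10},\quad\tau=\frac{\eta^2}{320C_2},\quad\sigma=\eta\Big(\frac{\eta\mu\tau}{16}\Big)^{1/\alpha},\quad\rho=1-\sigma. \tag{2.10}$$

Let $b_0=1$ and $b_k=b_{k-1}(k+\alpha-2)/k$.

*Step 2.* For $n\ge0$, compute $d_i(u^n)$ in parallel for $i=1,\dots,m$, and put $d^n=\cos^2\psi\sum_id_i(u^n)$.

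*Step 3.* Set

$$u^{n+1}=u^n+\tau\sum_{k=0}^nb_k\rho^{2k}d^{n-k} \tag{2.11}$$

and return to Step 2.

**Remark 2.1.** The condition on $\alpha$ ensures $0<\eta<1/10$. Clearly $u^n\in\mathcal K_n$. Since $\sum b_kz^k=(1-z)^{1-\alpha}$, the value $\alpha=1$ gives the damped additive method, and the limit $\alpha=2$ gives the heavy ball method. The constants in (2.10) are chosen for the proof and are not tuned for computation.

**Remark 2.2.** The square root is available if the subspace problems may be changed. By (2.7), the iteration $v\mapsto v-A(v)/\ell$ of Zarantonello [24] contracts the error by $\varepsilon$. It still contracts by $(1+\varepsilon)/2$ if $A(v)$ is computed with relative error $(1-\varepsilon)/4$. That computation is a linear symmetric problem, and Schwarz-preconditioned conjugate gradients solve it in $O(\kappa^{1/2})$ rounds. Our lower bounds therefore measure the cost of decomposing the original problem first.

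## 3. The convergence of the extrapolated algorithm

**Theorem 3.1.** *Assume (2.3), (2.4) and (2.7). Then for Algorithm 2.1 and every $u^0\in V$ we have:*

(a) $\|u^n-u\|\le\sigma^{-4}(1-\sigma)^n\|u^0-u\|$ *for all $n\ge0$.*

(b) *If $1/\alpha=\theta+1/\log(e\kappa)$, the error is reduced by a factor $\mathrm{tol}\in(0,1)$ after at most*

$$C\kappa^\theta(\log e\kappa)^{1+3\theta}\log(e\kappa/\mathrm{tol})$$

*iterations, where $C$ depends only on $\psi$.*

The proof needs three lemmas. Translation and scaling allow us to assume $u=0$ and $\ell=1$.

Let $\Pi_i$ be the orthogonal projection onto $V_i$, and let $B=\sum_i\Pi_i$. By (2.3), $\|v\|^2\le C_1\|v\|(Bv,v)^{1/2}$. By (2.4), $\|Bv\|^2\le C_2(Bv,v)$. Hence the spectrum of $B$ lies in $[C_1^{-2},C_2]$, as in the linear theory [23]. Define

$$[v,w]=(B^{-1}v,w),\qquad|v|=[v,v]^{1/2},\qquad G(v)=BA(v).$$

Then $\|v\|^2/C_2\le|v|^2\le C_1^2\|v\|^2$.

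**Lemma 3.2.** *For all $v,w\in V$,*

$$|G(v)|\ge\mu|v|,\qquad|G(w)-G(v)|^2\le2C_2[G(w)-G(v),w-v], \tag{3.1}$$

$$\Big|\cos^2\psi\sum_id_i(v)+G(v)\Big|\le\varepsilon|G(v)|. \tag{3.2}$$

*Proof.* First, $[G(v),v]=(A(v),v)\ge(1-\varepsilon)\|v\|^2\ge\mu|v|^2$. Next, put $a=A(w)-A(v)$. By (2.7), $\|a\|^2\le2(a,w-v)$. Since $|Ba|^2\le C_2\|a\|^2$, this proves (3.1).

Let $g_i=\Pi_iA(v)$ and $d_i=d_i(v)$. By (2.5) and (2.7), $\|g_i+d_i\|\le\varepsilon\|d_i\|$. Therefore

$$\|\cos^2\psi\,d_i+g_i\|^2-\varepsilon^2\|g_i\|^2=\cos^2\psi\,\big(\|d_i+g_i\|^2-\varepsilon^2\|d_i\|^2\big)\le0.$$

If $y=\sum y_i$ with $y_i\in V_i$, then

$$|y|^2=\sum_i(\Pi_iB^{-1}y,y_i)\le|y|\Big(\sum_i\|y_i\|^2\Big)^{1/2}.$$

Take $y_i=\cos^2\psi\,d_i+g_i$ and use $\sum\|g_i\|^2=|G(v)|^2$ to obtain (3.2). ∎

We identify a sequence $(x^n)_{n\ge0}$ with the series $x(z)=\sum x^nz^n$, and set $x^n=0$ for $n<0$. Let $\oint$ denote the mean value over the circle $|z|=1/\rho$. For functions on this circle with values in the complexification of $V$, put

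$$\langle x,y\rangle_\rho=\operatorname{Re}\oint[x(z),y(z)],\qquad\|x\|_\rho^2=\langle x,x\rangle_\rho.$$

For sequences in $V$, Parseval's identity gives $\langle x,y\rangle_\rho=\sum\rho^{-2n}[x^n,y^n]$. Finally, define

$$w(z)=1-\rho^2z,\qquad P(z)=(1-z)w(z)^{\alpha-1}.$$

Since $\sigma\le\eta<1/10$, we have

$$\operatorname{Re}w\ge\sigma,\qquad|w|\le2,\qquad|1-z-w|\le2\sigma/\rho\le3\sigma\qquad\text{for }|z|\le1/\rho. \tag{3.3}$$

**Lemma 3.3.** *Let $\|x\|_\rho<\infty$, $g^n=G(x^n)$ and $|d^n+g^n|\le\varepsilon|g^n|$ for all $n$. Put $f=Px-\tau zd$. Then*

$$\|x\|_\rho\le\Gamma\|f\|_\rho,\qquad\Gamma=(\eta\mu\tau)^{-1}.$$

*Proof.* We first show that on the circle

$$|w|^\alpha=\sum_{j\ge1}c_j|1-z^j|^2\qquad\text{with }c_j\ge0. \tag{3.4}$$

Write $\zeta=\rho z$ and $t=(\zeta+\zeta^{-1})/(\rho+\rho^{-1})$, so that $|w|^2=(1+\rho^2)(1-t)$. Since $0<\alpha<2$, the binomial series gives

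$$(1-t)^{\alpha/2}=\sum_{k\ge1}a_k(1-t^k),\qquad a_k\ge0.$$

The Laurent polynomial $t^k$ is symmetric, has nonnegative coefficients, and equals $1$ at $\zeta=\rho$. So $1-t^k$ is a nonnegative combination of the functions

$$\rho^j+\rho^{-j}-\zeta^j-\zeta^{-j}=\rho^j|1-z^j|^2.$$

This proves (3.4).

Put $h^n=A(x^n)-x^n$. By (2.7), $\|h^n-h^{n-j}\|\le\varepsilon\|x^n-x^{n-j}\|$ for all $n$ and $j$. Parseval's identity and (3.4) give

$$\oint|w|^\alpha\|h\|^2\le\varepsilon^2\oint|w|^\alpha\|x\|^2.$$

Let $U=\exp(-\frac{i\alpha}2\arg w)$. Then $|U|=1$, $Uw^\alpha=\bar U|w|^\alpha$, and $\operatorname{Re}U\ge\cos(\pi\alpha/4)=\varepsilon+10\eta$. The Cauchy–Schwarz inequality now gives two estimates:

$$\langle Uw^\alpha x,g\rangle_\rho=\operatorname{Re}\oint|w|^\alpha(\bar Ux,x+h)\ge0, \tag{3.5}$$

$$\langle Ud,g\rangle_\rho=-\langle Ug,g\rangle_\rho+\langle U(d+g),g\rangle_\rho\le-10\eta\|g\|_\rho^2. \tag{3.6}$$

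To combine them we must compare $w^\alpha$ with $P$, and $zd$ with $d$.

On the circle, $|1-z|=|w|/\rho$ and $|P|=|w|^\alpha/\rho$. By (3.3), $|P-w^\alpha|\le(2\sigma/|w|)|P|$. Considering $|w|\ge2\sigma/\eta$ and $\sigma\le|w|<2\sigma/\eta$ separately, we obtain

$$|P-w^\alpha|\le\eta|P|+16(\sigma/\eta)^\alpha=\eta|P|+\eta\mu\tau. \tag{3.7}$$

We also have $|1-z|^2\le8|P|$.

Suppose that $\|f\|_\rho<\eta\tau\|g\|_\rho$. Since $\|d\|_\rho\le2\|g\|_\rho$, it follows that $\|Px\|_\rho\le5\tau\|g\|_\rho$. By (3.1), (3.5) and (3.7),

$$\langle UPx,g\rangle_\rho\ge-6\eta\tau\|g\|_\rho^2. \tag{3.8}$$

On the other hand, (3.1) gives

$$\|(1-z)g\|_\rho^2\le2C_2\langle(1-z)g,(1-z)x\rangle_\rho\le16C_2\|g\|_\rho\|Px\|_\rho\le\tfrac14\eta^2\|g\|_\rho^2.$$

Together with (3.6), this yields

$$\langle UPx,g\rangle_\rho\le\tau\langle Ud,g\rangle_\rho+\tau\|d\|_\rho\|(1-z)g\|_\rho+\|f\|_\rho\|g\|_\rho\le-8\eta\tau\|g\|_\rho^2.$$

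This contradicts (3.8). Hence $\mu\|x\|_\rho\le\|g\|_\rho\le\|f\|_\rho/(\eta\tau)$. ∎

**Lemma 3.4.** *If $\mu\tau\le\lambda\le C_2\tau$, then $P(z)+\lambda z\ne0$ for $|z|\le1/\rho$.*

*Proof.* By (2.10), $\sigma/\eta<1/100$. By (3.3), $|1-z|\le4|w|$. If $|w|\le2\sigma/\eta$, then $|z|>1/2$ and

$$|P|\le4|w|^\alpha\le\eta\mu\tau<\lambda|z|.$$

Otherwise $1-z=w(1+\xi)$ with $|\xi|\le3\eta/2$. At a zero we would have $-w^\alpha=\lambda z/(1+\xi)$. Then $|w|^\alpha\le2\lambda\le\eta^2/160$, so $|w|<\eta/12$ and $|1-z|<\eta/10$. It follows that $|\arg(-w^\alpha)|<3\eta$. But $\operatorname{Re}w>0$, and so

$$|\arg(-w^\alpha)|\ge\pi-\pi\alpha/2\ge2\cos(\pi\alpha/4)\ge20\eta.\qquad∎$$

*Proof of Theorem 3.1.* With $x^n=u^n$, the recursion (2.11) is the identity of formal series

$$Px=\tau zd+w^{\alpha-1}u^0.$$

Before using Lemma 3.3 we must prove that $\|x\|_\rho$ is finite.

By (3.2), there are linear operators $E_n$, of rank at most one and of $|\cdot|$-norm at most $\varepsilon$, with $d^n=-(I+E_n)G(u^n)$. Fix them. For $0\le t\le1$ and any sequence $y$, put

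$$A_t=(1-t)I+tA,\qquad D_t(y)^n=-(I+tE_n)BA_t(y^n),$$

and consider

$$Py=\tau zD_t(y)+f. \tag{3.9}$$

Since $P(0)=1$, this equation determines $y^0,\dots,y^N$ from $f^0,\dots,f^N$. Call $t$ *stable* if $\|f\|_\rho<\infty$ implies $\|y\|_\rho<\infty$.

At $t=0$ the equation is $(P+\tau zB)y=f$. By Lemma 3.4 and the spectral theorem, $(P+\tau zB)^{-1}$ is analytic on a neighbourhood of $|z|\le1/\rho$. Thus $0$ is stable.

Let $t$ be stable. The operator $A_t$ satisfies (2.7), so Lemma 3.3 gives $\|y\|_\rho\le\Gamma\|f\|_\rho$. By truncating $f$, we get the same estimate for arbitrary $f$ in the seminorms $\|\cdot\|_{\rho,N}$ that sum over $n\le N$.

A solution of (3.9) for another parameter $t'$ solves the equation for $t$ with source $f+\tau z(D_{t'}(y)-D_t(y))$. Therefore

$$\|y\|_{\rho,N}\le\Gamma\|f\|_\rho+C\Gamma|t-t'|\,\|y\|_{\rho,N},$$

where $C$ is independent of $N$, $t$ and $t'$. Hence $t'$ is stable if $|t-t'|\le1/(2C\Gamma)$. After finitely many steps we conclude that $1$ is stable.

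Now take $t=1$ and $f=w^{\alpha-1}u^0$. By (3.3), $\|f\|_\rho\le\sigma^{-1}|u^0|$. By (2.10), $\Gamma\le\sigma^{-2}$ and $\sqrt\kappa\le\sigma^{-1}$. Thus $|u^n|\le\sigma^{-3}\rho^n|u^0|$, and the equivalence of norms gives (a).

For the choice in (b), $\eta\ge c/\log(e\kappa)$ and $\kappa^{1/\alpha}\le e\kappa^\theta$. Hence $\sigma^{-1}\le C\kappa^\theta(\log e\kappa)^{1+3\theta}$, and (b) follows from (a). ∎

## 4. A lower bound for convex problems

For $0<\phi<\pi$, put

$$\beta(\phi)=\frac{\pi}{2\pi-2\phi}>\frac12.$$

**Theorem 4.1.** *Let $0<K<L$, let $\psi$ be given by (2.9), and let $0<\phi<\psi$. There is a constant $C=C(\phi,\psi)$ with the following property. For every sufficiently large $\kappa$ there are a Hilbert space $V=V_1\oplus V_2$ with $C_1^2C_2\le\kappa$, a convex function $F$ whose gradient satisfies (2.2), and an initial guess $u^0\ne u$, such that*

$$\|v-u\|\ge\tfrac12\exp\big(-Cn\kappa^{-\beta(\phi)}\big)\|u^0-u\|,\qquad\forall v\in\mathcal K_n,\ n\ge0.$$

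The two lemmas below are also used in §5. Let $\mathcal P_n$ be the set of real polynomials of degree at most $n$ with $p(1)=1$.

**Lemma 4.2.** *Let $m=2$, and let $Z\subset V$ be a subspace invariant under both maps $v\mapsto v+d_i(v)$. Let $T_1,T_2$ be linear maps from $Z$ to complex functions on some set. Suppose that, for a function $\gamma$ on that set,*

$$T_i(v+d_i(v))=T_iv,\qquad T_{3-i}(v+d_i(v))=\gamma\,T_iv,\qquad v\in Z,\ i=1,2. \tag{4.1}$$

*If $u^0\in Z$ and $T_2u^0=\gamma T_1u^0$, then every $v\in\mathcal K_n$ satisfies $T_1v=p(\gamma^2)T_1u^0$ for some $p\in\mathcal P_n$.*

*Proof.* Consider the set of $v\in Z$ with $T_1v=p(\gamma^2)T_1u^0$ and $T_2v=\gamma q(\gamma^2)T_1u^0$ for some $p,q\in\mathcal P_n$. This set is affine and contains $u^0$. The first solve replaces $(p,q)$ by $(p,p)$. The second replaces it by $(\zeta q(\zeta),q(\zeta))$. The claim follows by induction. ∎

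**Lemma 4.3.** *Let $0<\phi<\pi$ and $0<t_0<1$. There is an absolutely continuous probability measure $\nu$ on $[t_0,\infty)$ such that*

$$\Big(\int\Big|p\Big(\frac1{1+te^{i\phi}}\Big)\Big|^2d\nu(t)\Big)^{1/2}\ge\exp\big(-3nt_0^{\beta(\phi)}\big),\qquad\forall p\in\mathcal P_n,\ n\ge0.$$

*Proof.* We use standard facts on Green functions and harmonic measure [18]. Write $\beta=\beta(\phi)$. Let $D$ be the complex plane with the two rays $\{te^{\pm i\phi}:t\ge t_0\}$ removed, and let $g$ be its Green function. Harmonic measure at $0$ is absolutely continuous on these straight slits. Let $\nu$ be its image under $z\mapsto|z|$.

Put $q(z)=p(1/(1+z))$. The function $\log|q|-ng(\cdot,-1)$ is subharmonic and bounded above in $D$. Also $q(0)=1$ and $|q(\bar z)|=|q(z)|$. Hence

$$\int\log|q(te^{i\phi})|\,d\nu(t)\ge-ng(0,-1).$$

By Jensen's inequality and the symmetry of $g$, it suffices to show that $g(-1,0)\le3t_0^\beta$.

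The plane with only one of the rays removed is the conformal image of the unit disc under $\xi\mapsto4t_0e^{i\phi}\xi/(1+\xi)^2$. Points with $|z|\ge t_0$ have $|\xi|\ge3-2\sqrt2$. By domain monotonicity, $g(z,0)\le\log(3+2\sqrt2)<2$ at these points.

Now consider the region $|z|>t_0$, $|\arg(-z)|<\pi-\phi$. There $g(\cdot,0)$ is harmonic, is bounded by $2$, and vanishes on the straight sides. The map $z\mapsto(-t_0/z)^\beta$ takes this region onto the right half of the unit disc. The harmonic measure of the semicircle at a real point $x$ is $\frac4\pi\arctan x$. Thus

$$g(-1,0)\le\frac8\pi\arctan t_0^\beta\le3t_0^\beta.\qquad∎$$

We also use the following extension theorem [2]. Let $E$ be any subset of a Hilbert space $V$, and let $f:E\to\mathbb R$ and $g:E\to V$ satisfy

$$f(x)-f(x')-(g(x'),x-x')\ge\frac1{2\Lambda}\|g(x)-g(x')\|^2,\qquad\forall x,x'\in E. \tag{4.2}$$

Then $f$ extends to a convex function on $V$ whose gradient is $\Lambda$-Lipschitz and equals $g$ on $E$.

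*Proof of Theorem 4.1.* Scale so that $K=1-\varepsilon$ and $L=1+\varepsilon$. Since $\sin\phi<\varepsilon$, we can fix $c\in(0,1)$ with

$$(\sin\phi+c)^2+2\varepsilon\sqrt c\le\varepsilon^2. \tag{4.3}$$

Take $t_0=8/(c\kappa\cos\phi)<1$, and let $\nu$ be the measure of Lemma 4.3. Define functions $s$ and $\lambda>0$ of $t\ge t_0$ by

$$\frac1s=\frac{2e^{-i\phi}}{ct}+\frac{2-c}c,\qquad\frac1{\lambda^2}=\operatorname{Re}\frac1s.$$

Then $0<\arg s<\phi$, $ct_0/4\le|s|\le c$ and $\lambda^2\le c$. Put

$$h=s/\lambda,\qquad a=1+s,\qquad b=a\bar s/\lambda^2.$$

Direct computation gives

$$|h|^2=\operatorname{Re}s,\qquad|\bar s/\lambda^2-1|=\sin\arg s,\qquad a+\lambda^2b=|1+s|^2. \tag{4.4}$$

In particular, $|a-1|$ and $|b-1|$ are at most $\sin\phi+c$.

*The spaces.* Let $V=L^2(\nu;\mathbb C^2)$, regarded as a real Hilbert space, and let $M(y_1,y_2)=(ay_1,by_2)$. With $y$ ranging over $L^2(\nu;\mathbb C)$, define

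$$V_1=\{(-hy,y)\},\quad V_2=\{(hy,y)\},\quad E_1=\{(y,\lambda y)\},\quad E_2=\{(y,-\lambda y)\}.$$

Since $b\lambda=a\bar h$, we have $ME_i\perp V_i$.

The unique decomposition $(y_1,y_2)=v_1+v_2$ satisfies, pointwise in $t$,

$$|v_1|^2+|v_2|^2=\tfrac12(1+|h|^2)\big(|y_1|^2/|h|^2+|y_2|^2\big).$$

So we can take $C_1^2=4/(ct_0\cos\phi)=\kappa/2$ and $C_2=2$.

*The function.* On $E=E_1\cup E_2$, put $g(x)=(M-K)x$ and $f(x)=\frac12(g(x),x)$. Write $e=x-x'$ and

$$J=\tfrac12\big((Mx,x')-(Mx',x)\big).$$

Expanding both sides shows that (4.2) with $\Lambda=2\varepsilon$ is equivalent to

$$-4\varepsilon J\le\varepsilon^2\|e\|^2-\|(M-I)e\|^2. \tag{4.5}$$

Let $y,y'$ be the first components of $x,x'$. If both points lie in the same $E_i$, then by (4.4)

$$J=-\int\operatorname{Im}(a+\lambda^2b)\operatorname{Im}(y\overline{y'})\,d\nu=0.$$

If they lie in different ones, then $J=2\int\lambda^2\operatorname{Im}b\,\operatorname{Im}(y\overline{y'})\,d\nu$ and $|e|^2=|y-y'|^2+\lambda^2|y+y'|^2$. Since $|\operatorname{Im}b|\le1$,

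$$|J|\le\int\lambda^2|y-y'||y+y'|\,d\nu\le\tfrac12\sqrt c\,\|e\|^2.$$

In both cases (4.5) follows from (4.3).

Extend $f$ and let $F=f+\frac K2\|\cdot\|^2$. Then $F'$ satisfies (2.2), $F'=M$ on $E$, and the minimizer is $u=0$.

*The iteration.* Define

$$T_1(y_1,y_2)=\frac{y_1+hy_2}{1+s},\qquad T_2(y_1,y_2)=\frac{y_1-hy_2}{1+s}.$$

The kernel of $T_i$ is $V_i$, and on $E_i$ the map $T_i$ returns the first component. Thus $v+V_i$ meets $E_i$ in exactly one point. There $F'=M$ takes a value orthogonal to $V_i$, so this point is $v+d_i(v)$. Hence (4.1) holds with $Z=V$ and

$$\gamma=\frac{1-s}{1+s}=1-c+\frac c{1+te^{i\phi}}.$$

Take $u^0=(1,\lambda)$. Then $T_1u^0=1$, $T_2u^0=\gamma$ and $\|u^0\|\le2$. By (4.4), $\|T_1v\|_{L^2(\nu)}\le\|v\|$.

For $p\in\mathcal P_n$, the function $p(\gamma^2)$ is an element of $\mathcal P_{2n}$ evaluated at $(1+te^{i\phi})^{-1}$. Lemmas 4.2 and 4.3 therefore give $\|v\|\ge\exp(-6nt_0^{\beta(\phi)})$ for all $v\in\mathcal K_n$. ∎

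**Remark 4.1.** Let $\psi$ be given by (2.9). Theorems 3.1 and 4.1 place the worst-case exponent for convex problems between $\pi/(2\pi-2\psi)$ and $\pi/(2\pi-4\psi)$. Its excess over $1/2$ is therefore of exact order $L/K-1$ as $L/K\to1$.

The exponent is also at most $1$. Indeed, in the notation of §3, let $d=\cos^2\psi\sum_id_i(v)$. Lemma 3.2 and strong convexity give, for $t>0$,

$$F(v+td)\le F(v)-t(1-\varepsilon-4C_2t)|G(v)|^2,\qquad F(v)-F(u)\le\frac{|G(v)|^2}{2\mu}.$$

Taking $t=(1-\varepsilon)/(8C_2)$ gives a fixed error reduction in $O(\kappa)$ steps. Hence the exponent tends to $1$ as $L/K\to\infty$.

## 5. Applications to linear and nonlinear elliptic problems

### 5.1. The decompositions

Theorem 3.1 applies to equations and systems $-\nabla\cdot a(x,\nabla u)=f$ whose flux is uniformly strongly monotone and Lipschitz in $\nabla u$. For the two level finite element decomposition of [20], $C_2$ is at most the number of colours plus one, and $C_1^2\le C(1+H/\delta)$ by [10]. Here $H$ is the coarse mesh size and $\delta$ is the overlap. So $(1+H/\delta)^\theta$ rounds suffice up to logarithms, independently of the fine mesh.

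The lower bounds use two subdomains and no coarse space. Functions take values in $\mathbb R^2$, which we write as $\mathbb C$. Fix $0<\delta\le1/4$, and set

$$V_1=\{v\in V:v=0\text{ for }x_1\ge\delta\},\qquad V_2=\{v\in V:v=0\text{ for }x_1\le0\}. \tag{5.1}$$

In both examples below, $\int|v(x_1,x_2)|^2dx_2\le\frac12\|v\|^2$ for every $x_1$. Let $\chi(x_1)$ equal $1$ for $x_1\le0$, equal $0$ for $x_1\ge\delta$, and be linear in between. Then

$$\|\chi v\|^2+\|(1-\chi)v\|^2\le2\|v\|^2+\frac4{\delta^2}\int_{0<x_1<\delta}|v|^2\le\Big(2+\frac2\delta\Big)\|v\|^2.$$

With $C_2=2$, we may take $\kappa=5/\delta$.

### 5.2. A linear nonsymmetric problem

Let $V=H^1(\mathbb R^2;\mathbb C)$ with its usual norm, let $\cos\psi=K/L$, and define

$$(A(v),w)=\operatorname{Re}\int a\,(\nabla v\cdot\nabla\bar w+v\bar w),\qquad a=\begin{cases}Le^{-i\psi},&0<x_1<\delta,\\ Le^{i\psi},&\text{otherwise.}\end{cases} \tag{5.2}$$

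Then (2.2) holds, and $u=0$.

**Theorem 5.1.** *For problem (5.2) with the decomposition (5.1), there is $u^0\ne u$ such that*

$$\|v-u\|\ge\frac KL\exp\big(-3n(3\delta)^\theta\big)\|u^0-u\|,\qquad\forall v\in\mathcal K_n,\ n\ge0,$$

*where $\theta=\pi/(4\arcsin(K/L))$.*

*Proof.* Put $\phi=2\psi$, so that $\beta(\phi)=\theta$. Let $\hat v(x_1,k)$ be the unitary Fourier transform in $x_2$, and let $\lambda=\sqrt{1+k^2}$. For every $x_1$,

$$\|v\|^2\ge\int2\lambda|\hat v(x_1,k)|^2dk. \tag{5.3}$$

Set $T_1v=\hat v(\delta,\cdot)$ and $T_2v=\hat v(0,\cdot)$.

After a solve in $V_1$, we have $\hat v=\hat v(0,k)e^{\lambda x_1}$ for $x_1<0$. Continuity of the flux at $x_1=0$ then gives

$$\hat v=\hat v(0,k)\big(\cosh\lambda x_1+e^{i\phi}\sinh\lambda x_1\big),\qquad0<x_1<\delta.$$

The solve in $V_2$ is the mirror image. Thus (4.1) holds with $Z=V$ and $\gamma=(\cosh\lambda\delta+e^{i\phi}\sinh\lambda\delta)^{-1}$. Squaring gives

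$$\gamma^2=\frac1{1+te^{i\phi}},\qquad t=\sinh2\lambda\delta+\cos\phi\,(\cosh2\lambda\delta-1).$$

The map $k\mapsto t$ is a diffeomorphism from $(0,\infty)$ onto $(t_0,\infty)$, where $0<t_0\le e^{2\delta}-1\le3\delta$. Choose $b(k)$, supported in $k>0$, so that this map carries $2\lambda|b|^2dk$ to the measure $\nu$ of Lemma 4.3.

Let $\hat v^0=b\,e^{-\lambda|x_1-\delta|}$, so that $\|v^0\|=1$, and put $u^0=v^0+d_1(v^0)$. Then $T_1u^0=b$ and $T_2u^0=\gamma b$. Moreover,

$$K\|u^0\|^2\le(A(u^0),u^0)=(A(u^0),v^0)\le L\|u^0\|.$$

By (5.3) and Lemmas 4.2 and 4.3, every $v\in\mathcal K_n$ has $\|v\|\ge\exp(-3nt_0^\theta)$. ∎

Taking $\delta=5/\kappa$ and using Theorem 3.1(b), we obtain the optimal exponent.

**Corollary 5.2.** *Fix $0<K<L$. Let $N(\kappa)$ be the least $n$ such that $\mathcal K_n$ contains a point with error at most $\frac K{2L}\|u^0-u\|$, for every operator satisfying (2.2), every decomposition with $C_1^2C_2\le\kappa$, and every $u^0$. Then for $\kappa\ge20$,*

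$$c\,\kappa^\theta\le N(\kappa)\le C\,\kappa^\theta(\log\kappa)^{2+3\theta},\qquad\theta=\frac\pi{4\arcsin(K/L)},$$

*with positive constants depending only on $L/K$.*

**Remark 5.1.** If $L/K>\sqrt2$, then $\phi>\pi/2$, and $\operatorname{Re}\gamma>1$ when $\lambda\delta$ is small. On the traces, the multiplicative method has the eigenvalue $\gamma^2$. The additive method with step $\tau$ has the eigenvalue $1+\tau(\gamma-1)$. So for small $\delta$ both diverge from suitable initial guesses, whatever the value of $\tau>0$. Algorithm 2.1 converges, with $\alpha<1$.

### 5.3. A nonlinear convex problem

Let $\Omega=\mathbb R\times(0,\pi)$ and

$$V=\{v\in H^1(\Omega;\mathbb C):v(x_1,\pi)=-v(x_1,0)\},\qquad\|v\|=\|\nabla v\|_{L^2(\Omega)}.$$

Every $v\in V$ has an expansion $\sum_{k\text{ odd}}v_k(x_1)e^{ikx_2}$. For every $x_1$,

$$\|v\|^2\ge2\pi\sum_k|k|\,|v_k(x_1)|^2. \tag{5.4}$$

For $\xi\in\mathbb C^2$, let

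$$R(\xi)=\frac{\operatorname{Im}(\xi_1^2\,\bar\xi_2^{\,2})}{|\xi|^2},\qquad R(0)=0.$$

This function is homogeneous of degree two and smooth away from $0$. Its real gradient is therefore Lipschitz, with an absolute constant $c_R$.

Let $0<\phi\le\pi/4$ satisfy $c_R\tan\phi<1$, and put $\omega=e^{i\phi}$. We minimize

$$F(v)=\int_\Omega W(\partial_1v,\partial_2v)\,dx,\qquad W(\xi)=\tfrac12|\xi|^2+\tan\phi\;R(\bar\omega\xi_1,\xi_2). \tag{5.5}$$

The functional is convex, and its minimizer is $u=0$. Condition (2.2) holds with $K=1-c_R\tan\phi$ and $L=1+c_R\tan\phi$, so $L/K\to1$ as $\phi\to0$.

**Theorem 5.3.** *For problem (5.5) with the decomposition (5.1), there is $u^0\ne u$ such that*

$$\|v-u\|\ge\tfrac14\|u^0-u\|\qquad\text{for all }v\in\mathcal K_n\text{ with }n\le\tfrac12(12\delta)^{-\beta(\phi)}.$$

The frequencies are now discrete. In place of Lemma 4.3 we use a Markov inequality at a corner, of the type due to Szegő [19].

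**Lemma 5.4.** *Let $1\le n\le\frac12(12\delta)^{-\beta(\phi)}$. There are finitely many weights $\nu_k\ge0$, indexed by odd $k>0$ and with sum one, such that*

$$\sum_k\nu_k|p(e^{-2\delta k\omega})|^2\ge\tfrac19,\qquad\forall p\in\mathcal P_n.$$

*Proof.* Write $\beta=\beta(\phi)$, and let $\Sigma$ be the closed sector $|\arg z|\le\phi$.

First let $p$ be any complex polynomial of degree at most $n$, and suppose that $q(z)=p(1/(1+z))$ is bounded by $M$ on $\Sigma$. The map $Y=(-z)^\beta$ takes $\mathbb C\setminus\Sigma$ onto the right half-plane, and takes the pole $-1$ to $1$. By the maximum principle,

$$|q(z)|\le M\Big|\frac{1+Y}{1-Y}\Big|^n,\qquad z\notin\Sigma.$$

Thus $|q|\le3M$ on the disc $|z|\le(2n)^{-1/\beta}$. Cauchy's estimate gives

$$|p'(1)|\le3(2n)^{1/\beta}M. \tag{5.6}$$

Now let $p$ be real, and put $h(z)=p(e^{-z})$ and $M=\sup_\Sigma|h|$. The sector is a convex cone, so for $z\in\Sigma$,

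$$\log(1+z)=\int_0^1\frac z{1+tz}\,dt\in\Sigma.$$

For each $z_0\in\Sigma$, estimate (5.6) therefore applies to the polynomial $\zeta\mapsto p(e^{-z_0}\zeta)$. It gives $|h'(z_0)|\le M/(4\delta)$.

By the maximum principle and symmetry, $M$ is the supremum of $|h|$ on the ray $\{t\omega:t\ge0\}$. Every point of this ray is within $2\delta$ of a point $2\delta k\omega$ with $k>0$ odd. Hence

$$|p(1)|\le M\le2\sup_k|p(e^{-2\delta k\omega})|.$$

The last supremum is a norm on a finite dimensional space. Finitely many $k$ therefore suffice if the constant $2$ is replaced by $3$. By the Hahn–Banach theorem, there are complex numbers $c_k$ with $\sum|c_k|\le3$ and

$$p(1)=\operatorname{Re}\sum_kc_k\,p(e^{-2\delta k\omega})$$

for all real $p$ of degree at most $n$. Take $\nu_k=|c_k|/\sum_j|c_j|$ and apply the Cauchy–Schwarz inequality. ∎

*Proof of Theorem 5.3.* The real gradient of $\operatorname{Im}(\xi_1^2\bar\xi_2^{\,2})$ is $(2i\bar\xi_1\xi_2^2,\,-2i\xi_1^2\bar\xi_2)$. On the planes $\xi_1=\pm i\xi_2$ the numerator of $R$ vanishes, so there $\nabla R=(-i\xi_1,i\xi_2)$. Consequently

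$$\nabla W(\xi)=\frac1{\cos\phi}(\bar\omega\xi_1,\omega\xi_2)\qquad\text{whenever }\xi_1=\pm i\omega\xi_2. \tag{5.7}$$

Let $Z\subset V$ consist of the functions with $v_k=0$ for all $k<0$. For $v\in Z$, define

$$\tilde v=\sum_{k>0}v_k(\delta)\,e^{k(\omega(x_1-\delta)+ix_2)}\qquad\text{for }x_1<\delta,$$

and $\tilde v=v$ elsewhere. By (5.4), $\tilde v$ has finite energy, so $\tilde v\in Z$ and $\tilde v-v\in V_1$. For $x_1<\delta$,

$$\partial_1\tilde v=-i\omega\,\partial_2\tilde v,\qquad\bar\omega\,\partial_1^2\tilde v+\omega\,\partial_2^2\tilde v=0.$$

By (5.7), the flux $\nabla W(\nabla\tilde v)$ is divergence free there. It is also antiperiodic in $x_2$. So $\tilde v$ satisfies the nonlinear equation (2.5) for all test functions in $V_1$, and by uniqueness $\tilde v=v+d_1(v)$.

In the same way,

$$v+d_2(v)=\sum_{k>0}v_k(0)\,e^{k(-\omega x_1+ix_2)}\qquad\text{for }x_1>0.$$

Thus (4.1) holds with $T_1v=(v_k(\delta))_k$, $T_2v=(v_k(0))_k$ and $\gamma_k=e^{-\delta k\omega}$.

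Let $n$ be the largest integer allowed in the theorem. The case $n=0$ is trivial. Otherwise take the weights of Lemma 5.4, and put

$$u^0=\sum_k\Big(\frac{\nu_k}{2\pi k}\Big)^{1/2}e^{k(-\omega|x_1-\delta|+ix_2)}.$$

Then $T_2u^0=\gamma T_1u^0$ and $\|u^0\|^2=1/\cos\phi\le\sqrt2$. By (5.4) and Lemmas 4.2 and 5.4, every $v\in\mathcal K_n$ satisfies $\|v\|\ge\frac13\ge\frac14\|u^0\|$. ∎

**Remark 5.2.** Theorems 5.1 and 5.3 remain true if the restricted updates $v+\chi d_1(v)+(1-\chi)d_2(v)$ are added to (2.6). These updates preserve $Z$, and in the proof of Lemma 4.2 they replace $(p,q)$ by $(\zeta q,p)$.

## 6. Conclusion

For strongly monotone Lipschitz problems in a Hilbert space, the best extrapolation of exact subspace solves has the worst-case exponent $\pi/(4\arcsin(K/L))$. Convexity does not restore the conjugate gradient rate. On problem (5.5), every such method needs more rounds than the linear inner iteration of Remark 2.2, by a power of $1/\delta$.

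The exact exponent for convex problems remains open. Our differential examples are two-component systems on unbounded domains without a coarse space, and we have no corresponding lower bound for scalar equations. The integrand in (5.5) is not twice differentiable at $\xi=0$, so faster asymptotic convergence is not excluded for smoother problems.
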